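\documentclass[12pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Wc}{\mathcal W}

\begin{document}
\title{How Often Must Blind User Association\\ Overload a Small-Cell Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A blind controller assigns the traffic of $n$ locations to $m$ Access Points (APs) before it sees the demand. We count the slots, out of $T$, in which it makes some AP unstable. We assume only that some periodic policy with $K$ time zones keeps every load at most $\rho_0<1$. If each location reaches at most $M$ APs, we give deterministic algorithms with
\[
O\Big(\min\Big\{T,\;Kn\min\{M,\rho_0m\}\ln\frac1{1-\rho_0}\Big\}\Big)
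\]
unstable slots for arbitrary transmission rates, and with none when $\rho_0\min\{m,\sqrt n\}\le1$. For deterministic algorithms on worst-case networks, we prove a matching lower bound whenever $\rho_0\min\{m,\sqrt n\}\ge16$ and $2\le M\le\sqrt{\min\{n,m\}}$. For larger $M$ and $n\ge m^2$, the gap is $O(\ln^2m)$. On large enough networks, randomization improves the worst case by at most a logarithmic factor. Our algorithms carry no regret guarantee, and this is unavoidable: on a star network, every deterministic no-regret algorithm can be forced into exponentially many unstable slots in $n$, given a long enough horizon.
\end{abstract}

\section{Introduction}

In a dense wireless network, the traffic of a location can be split among several APs. The split is chosen before the demand is known. A poor choice usually costs some delay. When it pushes the load of an AP above one, the queue of that AP becomes unstable.

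Chatzieleftheriou, Destounis, Paschos and Koutsopoulos \cite{src} treat this blind association problem with Online Convex Optimization (OCO). Their benchmark, Optimal Periodic Static (OPS), uses one association in each of $K$ time zones and respects a load threshold $\rho_0$. They replace the threshold by a linear penalty and propose PerOnE, an algorithm whose penalized regret grows as $\sqrt{KT}$. They report threshold violations in experiments, but do not bound them.

Penalized regret does not control instability, and we will see that PerOnE can be unstable in every slot. We therefore ask for the best stability guarantee that any algorithm can offer in this model. The answer tells an operator what spare capacity is worth when the traffic is unknown.

\subsection{Contributions}
Throughout, the traffic is arbitrary, subject only to the existence of a periodic policy that respects $\rho_0$.
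\begin{itemize}
\item We construct networks on which every deterministic algorithm has $\Omega(KnM\ln\frac1{1-\rho_0})$ unstable slots over a long enough horizon. On somewhat larger networks, the bound holds for randomized algorithms up to a factor $O(\ln\min\{M,2/\rho_0\})$.
\item We attain the deterministic bound on every network, with no dependence on the rates or the horizon. The main step is PerGaW, a local rule for small $\rho_0$ that needs only $O(\rho_0)$ unstable slots per link and zone. Cutting planes give $O(1)$.
\item We show that links beyond about $\rho_0m$ per location add nothing to the worst-case count, and that the count is zero if $\rho_0\min\{m,\sqrt n\}\le1$. Once this product is at least $16$, our deterministic bounds match in all parameters for $2\le M\le\sqrt{\min\{n,m\}}$.
\item For fixed $\rho_0$, we exhibit a star network on which $O(n)$ unstable slots suffice, while deterministic no-regret algorithms need $e^{\Omega(n)}$ as $T\to\infty$.
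\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} states the problem. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:algo} gives the algorithms and the minimax theorem. Section \ref{sec:regret} returns to regret. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}

\textbf{User association.}
The load model and the $\alpha$-fair costs go back to \cite{kim}. The work \cite{liako} guards against overload with statistical traffic forecasts. We use the adversarial model and the benchmark of \cite{src}. A periodic benchmark for bandit network selection appears in \cite{oh}.

\textbf{OCO with adversarial constraints.}
Sinha and Vaze obtain $O(\sqrt T)$ regret with $\tilde O(\sqrt T)$ cumulative violation \cite{sv24}. In dimension $d$ they also obtain $\tilde O(\sqrt{dT}+T^\theta)$ regret with $\tilde O(dT^{1-\theta})$ violation, for $\theta\in[0,1]$ \cite{sv25}. Later work includes \cite{bmv,sc}. These guarantees scale with the range or the gradients of the constraints, which in our problem depend on the ratios between rates. Taking $\theta=1$ gives $\tilde O(Gd/(1-\rho_0))$ unstable slots per zone, where $G$ is the largest possible violation. Since $G>1-\rho_0$ whenever instability is possible, this bound is never below $d$.

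\textbf{Mistake bounds.}
Counting failures against a hypothesis that never fails is the mistake-bound model of Littlestone \cite{little}. Maass and Tur\'an obtain such bounds from cutting planes \cite{mt}, and our Lemma \ref{lem:cut} adapts that method. The inverse-square weights in PerGaW come from Audibert and Bubeck \cite{ab}. What is new in PerGaW is the treatment of unknown demand scales and arbitrary rates.

\textbf{Oblivious routing.}
Whether one association is safe for all servable demands is an oblivious routing question. Square-root lower bounds for directed graphs are known \cite{azar,hkrl}, as are upper bounds with additional factors \cite{hkrl}. Our Lemma \ref{lem:static} is an upper bound of this kind for unrelated rates. For $M=2$, the network of Theorem \ref{thm:low} is a variant of the example in \cite{azar}. For larger $M$ we use the small intersections of low-degree polynomials, as in \cite{ks}. Online oblivious routing \cite{bansal} controls time-averaged cost rather than the number of overloads.

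We know of no earlier tight bound on the number of overloads in terms of the spare capacity.

\section{System Model and Problem Formulation}\label{sec:model}

\textbf{Model components.}
There are $n$ locations and $m$ APs. Location $i$ has links to a nonempty set $\Nc^i$ of at most $M$ APs, and $\Nc_j$ is the set of locations linked to AP $j$. Link $(j,i)$ has a known rate $C_{ji}>0$, in packets per second. An association $\pi$ gives each location a probability vector $(\pi_{ji})_{j\in\Nc^i}$. Under demand $\lambda\in\mathbb R_+^n$, the load of AP $j$ is
\[
\rho_j(\pi,\lambda)=\sum_{i\in\Nc_j}\frac{\lambda_i\pi_{ji}}{C_{ji}}.
\]

\textbf{Time dynamics and benchmark.}
The $T$ slots are divided into known windows $\Wc_1,\dots,\Wc_K$ of $T/K$ slots, one for each time zone. In slot $t$, the algorithm chooses $\pi(t)$ and then observes $\lambda(t)$. The threshold $\rho_0\in(0,1)$ is known. We call the traffic \emph{admissible} if there are associations $\pi^*[1],\dots,\pi^*[K]$ with
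\[
\rho_j(\pi^*[k],\lambda(t))\le\rho_0\qquad\text{for all $j$, all $k$ and all $t\in\Wc_k$}.
\]
This says that OPS respects the threshold, as the analysis in \cite{src} assumes.

\textbf{Unstable slots.}
Slot $t$ is \emph{unstable} if $\rho_j(\pi(t),\lambda(t))>1$ for some $j$. Let $U$ be the number of unstable slots. To count loads above a stricter limit $\bar\rho\in(\rho_0,1)$, divide the demands by $\bar\rho$ and replace $\rho_0$ by $\rho_0/\bar\rho$.

\begin{problem}[Minimax number of unstable slots]
Determine
\[
U^*=\max_{\text{networks}}\ \min_{\text{deterministic algorithms}}\ \max_{\text{admissible traffic}}U,
\]
where the networks have at most $n$ locations, at most $m$ APs and at most $M$ links per location.
\end{problem}

\textbf{Penalized cost.}
For $\alpha\ge0$, the $\alpha$-fair cost of load $\rho$ is $\int_0^\rho(1-x)^{-\alpha}dx$, up to an additive constant. Put $\beta=(1-\rho_0)^{-\alpha}$. The penalized cost $v$ of \cite{src} equals this cost on $[0,\rho_0]$ and continues with slope $\psi\beta$. We take $\psi\ge1$, so that $v$ is convex. In each window, PerOnE starts from the even split and runs exponentiated gradient descent on $\sum_jv(\rho_j)$.

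In the \emph{$w$-star}, each location has a link of rate $1$ to a common macro AP and a link of rate $1/w$ to a private AP.

\begin{proposition}\label{prop:perone}
On the $w$-star with $w\ge\psi\beta$ and $n>2w/\rho_0$, some constant admissible traffic makes PerOnE unstable in all $T$ slots, for every step size.
\end{proposition}
\begin{proof}
Let $\lambda_i=\rho_0/w$ for all $i$. The private APs can serve this demand at load $\rho_0$. The partial derivative of the cost is at most $\psi\beta\lambda_i$ on a macro link and at least $w\lambda_i$ on a private link. So the macro shares never fall below their initial value $1/2$, and the macro load is at least $n\rho_0/(2w)>1$.
\end{proof}

Thus sublinear penalized regret does not carry over to the delay cost, contrary to the step taken in \cite[Sec.~V-A]{src}.

\section{Lower Bounds on the Number of Unstable Slots}\label{sec:lower}

\textbf{Low thresholds.}
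Our first construction groups the links of each AP into bundles of about $1/\rho_0$ links. The locations of a bundle have little overlap at any other AP. Activating a bundle overloads its AP, unless the algorithm already avoids those links. Each such slot rules out only one bundle for the benchmark, so the attack can be repeated many times.

\begin{theorem}\label{thm:low}
Let $s\ge1$ be an integer, and let $\kappa\le q$ be powers of two with $\kappa>4s/\rho_0$. Let $2\le M\le q^s$, and let $n$ be a multiple of $q^{s+1}$. There is a network with $n$ locations, $Mq$ APs, $M$ links per location and unit rates, on which every deterministic algorithm has, for some admissible traffic,
\[
U\ge\min\Big\{T,\frac{KnM}{6\kappa}\Big\}.
\]
\end{theorem}

For $s=1$ and the smallest allowed $\kappa$, the second term is at least $KnM\rho_0/48$. A randomized algorithm can hide which bundles are vulnerable. An attack at a random scale limits what it gains.

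\begin{theorem}\label{thm:rand}
For every $M\ge2$ and $\rho_0\in(0,1)$, there are integers $n_0,m_0$, polynomially bounded in $M$ and $1/\rho_0$, with the following property. For each multiple $n$ of $n_0$, there is a network with $n$ locations, $m_0$ APs and $M$ links per location on which every randomized algorithm has
\[
\mathbb E\,U=\Omega\Big(\frac{\min\{T,KnM\rho_0\}}{\ln\min\{M,2/\rho_0\}}\Big)
\]
for some admissible traffic fixed in advance.
\end{theorem}

\textbf{High thresholds.}
As $\rho_0\to1$, the load that each link may carry has to be learned to precision $1-\rho_0$.

\begin{theorem}\label{thm:high}
Let $2\le M<n$ and $\rho_0>320/321$. There is a network with $n$ locations, $M$ APs and unit rates, on which every randomized algorithm has
\[
\mathbb E\,U\ge\frac15\min\Big\{T,\ \frac{K(n-M)M}{3}\ln\frac{\rho_0}{320(1-\rho_0)}\Big\}
\]
for some admissible traffic fixed in advance.
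\end{theorem}

The three theorems are proved in Appendices \ref{app:low}--\ref{app:high}.

\textbf{Remark 1.} For $\alpha\ge1$, an unstable slot has infinite $\alpha$-fair cost. On these networks, no algorithm has finite worst-case regret in that cost. Any guarantee for it must set aside a number of slots that is linear in the number of links.

\section{Online User Association with Few Unstable Slots}\label{sec:algo}

\subsection{Static associations and cutting planes}

With enough spare capacity, there is nothing to learn.

\begin{lemma}\label{lem:static}
Every network has a fixed association whose loads are at most $\rho_0\min\{m,\sqrt n\}$ under all admissible traffic.
\end{lemma}

For $\rho_0$ bounded away from zero we use cutting planes. We let the search range over vectors with negative entries, which removes any dependence on the rates.

\begin{lemma}\label{lem:cut}
On every network, some deterministic algorithm has
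\[
U\le2.2\,K\ln\frac6{1-\rho_0}\sum_i|\Nc^i|
\]
under all admissible traffic.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:simple}.

\subsection{PerGaW: Periodic Gated Weights}

Now let $1/m<\rho_0\le1/64$. To match Theorem \ref{thm:low}, a typical unstable slot must teach us about $1/\rho_0$ links. The obstacle is that one location can overload an AP on its own, if its demand jumps while it uses a slow link. When $M\rho_0$ is small, even one such slot per location is too many. We therefore open the links gradually, from the fastest to the slowest, in a way that lets us charge these slots to the benchmark.

\textbf{Reduced network.}
Put $W=64\rho_0m$ and $R_i=\sum_{j\in\Nc^i}C_{ji}$. Location $i$ is \emph{dense} if $|\Nc^i|>W$, and \emph{sparse} otherwise. A sparse location keeps all its links. A dense location keeps only its links of rate at least $R_i/W$, of which there are at most $W$. It also gets a link of rate $R_i$ to a \emph{virtual AP}, which all dense locations share.

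Traffic assigned to the virtual link is in fact spread over all of $\Nc^i$, in proportion to the rates. So the true load of an AP is at most its load in the reduced network plus the load of the virtual AP.

\textbf{Rule of one location.}
Number the links of a location in the reduced network so that $C_1\ge\dots\ge C_D$. Put
\[
S_l=C_l+\dots+C_D,\qquad d_l=S_l/C_l\in[1,D].
\]
The location stores counters $L_1,\dots,L_D$, initially zero, and a demand record $\Lambda$, initially $C_D$. Define
\[
b_l=\begin{cases}4C_l/\Lambda,&S_l\ge\Lambda/4,\\0,&S_l<\Lambda/4,\end{cases}
\qquad
f_l(z)=\begin{cases}b_l,&z\le0,\\ \min\{b_l,\,64d_l/z^2\},&z>0.\end{cases}
\]
At level $\mu\ge0$, link $l$ is \emph{open} if $\mu\ge7l$. Its weight is
\[
x_l(\mu)=\mathbf 1\{\mu\ge7l\}\,f_l\big(z_l(\mu)\big),\qquad z_l(\mu)=L_l+d_l+7l-\mu.
\]
The weights are nondecreasing and right-continuous in $\mu$. The location chooses
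\begin{equation}\label{eq:split}
\mu=\min\Big\{\mu'\ge0:\sum_lx_l(\mu')\ge1\Big\},\qquad \pi_l=\frac{x_l(\mu)}{\sum_{l'}x_{l'}(\mu)}.
\end{equation}
Its state changes only on an \emph{alarm} $(r,a)$, which names a link $r$ and a demand $a\ge0$:
\begin{equation}\label{eq:update}
L_r\leftarrow L_r+a/C_r,\qquad \Lambda\leftarrow\max\{\Lambda,a\}.
\end{equation}

\begin{algorithm}[t]
\caption{Periodic Gated Weights (PerGaW)}
\begin{algorithmic}[1]
\STATE Build the reduced network. Give each location a separate state for each window.
\FOR{$t=1,\dots,T$}
\STATE Each location splits its traffic by \eqref{eq:split}, using its state for the window of $t$.
\STATE Observe $\lambda(t)$.
\IF{slot $t$ is unstable}
\STATE Select an AP $j$, real or virtual, with load above $1/2$ in the reduced network.
\STATE Each location $i$ with a link $r$ to $j$ in that network applies \eqref{eq:update} with $a=\lambda_i(t)/\rho_0$.
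\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{loss} of a split $\pi$ on an alarm $(r,a)$ is $a\pi_r/C_r$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:one}
Consider a finite sequence of alarms at one location. Let $u$ be a probability vector with $au_l\le C_l$ for every link $l$ and every alarm $(r,a)$, and let $Q$ be the total loss of $u$. Then \eqref{eq:split} is always well defined. Apart from at most $Q/2$ alarms, called severe, the total loss of the rule is at most $8Q+304D$. Its total loss on the severe alarms is at most $2S_1/C_D$.
\end{lemma}

\begin{theorem}\label{thm:upper}
If $1/m<\rho_0\le1/64$, then on every network and under all admissible traffic, PerGaW has
\[
U\le2600\,K\rho_0\sum_i\min\{|\Nc^i|,\,64\rho_0m\}.
\]
For every network and every $\rho_0\in(0,1)$, some deterministic algorithm has
\[
U=O\Big(K\ln\frac1{1-\rho_0}\sum_i\min\{|\Nc^i|,\rho_0m\}\Big)
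\]
under all admissible traffic. The implied constant is absolute.
\end{theorem}

See Appendices \ref{app:one} and \ref{app:upper} for the proofs. Together with Section \ref{sec:lower}, this gives our main result, which is proved in Appendix \ref{app:main}.

\begin{theorem}[Minimax number of unstable slots]\label{thm:main}
If $\rho_0\min\{m,\sqrt n\}\le1$, then $U^*=0$. Suppose instead that $\rho_0\min\{m,\sqrt n\}\ge16$, and put
\[
F=\min\Big\{T,\ Kn\min\{M,\rho_0m\}\ln\frac1{1-\rho_0}\Big\}.
\]
\begin{enumerate}
\item If $2\le M\le\sqrt{\min\{n,m\}}$, then $U^*=\Theta(F)$.
\item If $2\le M\le m$ and $n\ge m^2$, then $U^*=O(F)$ and $U^*=\Omega(F/s^2)$, where $s=\lceil\ln m/\ln(4/\rho_0)\rceil$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\textbf{Remark 2.} Spare capacity has a linear effect when neighbourhoods are small and a quadratic effect when they are unrestricted. For example, let $M=m$, $n\ge m^2$ and $16/m\le\rho_0\le m^{-\delta}$ for a fixed $\delta>0$. Then $U^*=\Theta_\delta(\min\{T,Knm\rho_0^2\})$.

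\textbf{Remark 3.} We have not optimized the constants. The lower-bound networks are combinatorial, and are not derived from a planar path-loss model. PerGaW needs only a one-dimensional search at each location, whereas Lemma \ref{lem:cut} uses centroids of polytopes.

\section{The Price of No Regret}\label{sec:regret}

One might hope to add a no-regret guarantee to Theorem \ref{thm:upper}. This is impossible even for $K=1$. Here regret is measured in the penalized cost, against the best fixed association that respects $\rho_0$ in every slot.

\begin{theorem}\label{thm:regret}
Let $K=1$, and consider the $4\beta$-star with $n\ge144\beta/\rho_0^2$. Suppose that a deterministic algorithm has regret at most $R$, where $R\ge1$, under all admissible traffic of horizon $T$. Then for some admissible traffic,
\[
U\ge\min\Big\{e^{\rho_0^2n/108}-1,\ \Big\lfloor\frac{\ln(T/R)}{\ln(9\beta/\rho_0)}\Big\rfloor\Big\}.
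\]
\end{theorem}

The proof is in Appendix \ref{app:regret}. Fix $\rho_0$ and $\alpha$. If $R=o(T)$, the bound becomes exponential in $n$ as $T$ grows. On the same network, Theorem \ref{thm:upper} gives $O(n)$ for every horizon.

\section{Conclusions}

We determined the order of the number of unstable slots for deterministic blind association, for $2\le M\le\sqrt{\min\{n,m\}}$ and outside a factor-$16$ range of thresholds. For long horizons, this number depends on the network size and the spare capacity. Unequal rates do not increase its order. Two questions remain open: whether randomization can gain the logarithmic factor left by Theorem \ref{thm:rand}, and whether the factor $s^2$ in Theorem \ref{thm:main} can be removed.

\appendices

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

\textbf{Network.}
Fix $X\subseteq\mathbb F_q^s$ with $|X|=M$. The APs are the pairs $(x,y)\in X\times\mathbb F_q$. The locations form $n/q^{s+1}$ layers. Each layer has one location for every affine function $x\mapsto\langle c,x\rangle+c_0$, linked to the $M$ APs on the graph of that function.

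Within a layer, the neighbours of AP $(x,y)$ correspond one-to-one to the slopes $c\in\mathbb F_q^s$. Partition the slopes into the curves
\[
\{(z,\,z^2+e_2,\dots,z^s+e_s):z\in\mathbb F_q\},\qquad e_2,\dots,e_s\in\mathbb F_q,
\]
and cut each curve into \emph{bundles} of size $\kappa$. In this way all links are partitioned into $nM/\kappa$ bundles.

Any other AP $(x',y')$ is linked to at most $s$ locations of a bundle of $(x,y)$. If $x'=x$, it is linked to none. Otherwise a link requires $\langle c,x'-x\rangle=y'-y$, which is a nonconstant polynomial equation in $z$ of degree at most $s$.

\textbf{Traffic.}
We treat each window separately. The adversary marks links as it goes, and a location is \emph{spent} once $\lfloor M/2\rfloor$ of its links are marked.

Suppose that at least $n/2$ locations are unspent. Their shares $\pi_{ji}(t)$ sum to at least $n/2$. So in some bundle, say of AP $j$, the shares of the unspent locations sum to at least $\kappa/(2M)$. Give these locations demand $\rho_0M/(2s)$, give all others zero, and mark the links from these locations to $j$. The load of $j$ is at least $\kappa\rho_0/(4s)>1$.

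Once more than $n/2$ locations are spent, send no more traffic in the window. By then more than $\frac n2\lfloor M/2\rfloor\ge nM/6$ links are marked, at most $\kappa$ per slot. So the window has at least $\min\{T/K,nM/(6\kappa)\}$ unstable slots. Since the algorithm is deterministic, the traffic can be computed in advance.

\textbf{Admissibility.}
Let each location split evenly over its links that are unmarked at the end of the window. There are at least $M/2$ of them, so an active location puts load at most $\rho_0/s$ on each. In every slot, the attacked AP has load zero, and each other AP serves at most $s$ active locations. \qed

\section{Proof of Theorem \ref{thm:rand}}

Let $\kappa$ be the least power of two with $\kappa\ge64/\rho_0$, and let $q$ be the least power of two with $q\ge\max\{\kappa,M\}$. Let $b$ be the largest integer with $2^b\le\min\{\kappa/4,16M\}$. Take $2^b$ disjoint copies of the network of Appendix \ref{app:low} with $s=1$. Thus $n_0=2^bq^2$ and $m_0=2^bMq$.

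In each window, do the following in every slot while at least $n/2$ locations are unspent. Draw $l$ uniformly from $\{0,\dots,b\}$, and divide the copies into $2^l$ equal groups. Independently in each group, draw a uniform bundle and a uniform subset of $\kappa/2^l$ of its locations. Give the unspent members of these subsets demand $a=\rho_0M/2$, and mark their links in the drawn bundles.

Each slot marks at most $\kappa$ links and uses at most one bundle per copy. As before, the traffic is admissible, and the attack lasts at least $\min\{T/K,nM/(6\kappa)\}$ slots per window. The traffic does not depend on the algorithm.

Condition on the past and on $\pi(t)$. Call an unspent location \emph{heavy} if $a\pi_{ji}(t)>1$ for some $j$, and \emph{light} otherwise.

Suppose first that at least $n/4$ locations are heavy. Then at least a quarter of the locations of some group are heavy. Every location lies in $M$ bundles, so a random member of that group's subset is uniform in the group. Hence the slot is unstable with probability at least $1/4$.

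Otherwise at least $n/4$ locations are light. For a bundle of AP $j$, let $Y$ be the sum of $a\pi_{ji}(t)$ over its light locations. For a uniform bundle of the whole network,
\[
\mathbb E\,Y\ge\frac{an/4}{nM/\kappa}=\frac{\kappa\rho_0}8\ge8,\qquad Y\le\kappa\min\{1,a\}\le\min\{\kappa,64M\}.
\]
Put $p_l=\Pr(Y\ge2^{l+2})$, which is zero for $l>b$. Since $\mathbb E\,Y\le4+\sum_l2^{l+2}p_l$, we get $\sum_{l=0}^b2^lp_l\ge1$.

Consider a bundle with $Y\ge2^{l+2}$. The light members of its random subset give its AP a load with some mean $\nu\ge4$. We sample numbers in $[0,1]$ without replacement, so the variance is at most $\nu$. By Chebyshev's inequality, this load exceeds $1$ with probability at least $1-\nu/(\nu-1)^2>1/2$. The groups are independent, so the slot is unstable with probability at least
\[
\frac1{b+1}\sum_{l=0}^b\big(1-e^{-2^lp_l/2}\big)\ge\frac{1-e^{-1/2}}{b+1}\ge\frac1{4(b+1)}.
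\]
The first inequality uses the subadditivity of $1-e^{-x}$. Finally, $\kappa<128/\rho_0$ and $b\le4+\log_2\min\{M,2/\rho_0\}$. Sum over the slots, and fix a traffic sequence that attains the average. \qed

\section{Proof of Theorem \ref{thm:high}}\label{app:high}

Each of the $M$ APs has one private location, linked only to it. The other $n-M$ locations are shared, and are linked to all APs. In each window we handle the shared locations one at a time. Put $\epsilon=1-\rho_0$.

The current shared location $i$ has demand $a=\frac{15}{16}M\rho_0$, and the other shared locations have none. We keep budgets $b_j$, which start at $\rho_0$ for each new $i$. Let $\sigma=(\sum_jb_j-a)/M$, so that initially $\sigma=\rho_0/16$. While $\sigma\ge20\epsilon$, a slot is generated as follows:
\begin{enumerate}
\item Draw an AP uniformly from $H=\{j:b_j\ge\rho_0/2\}$, and lower its budget by $3\sigma/2$.
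\item Give the private location of each AP $j$ demand $\rho_0-b_j$.
\end{enumerate}

Each slot multiplies $\sigma$ by $1-\frac3{2M}\ge e^{-3/M}$. So location $i$ accounts for at least $\frac M3\ln\frac{\rho_0}{320\epsilon}$ slots, unless the window ends first. The budgets stay positive, and their total decrease is at most $M\rho_0/16$. Hence $|H|\ge7M/8$.

Let the benchmark split location $i$ in proportion to its final budgets. These sum to at least $a$, so the load that $i$ puts on AP $j$ is at most $b_j$ in every slot. The traffic is therefore admissible.

Condition on the past and on $\pi(t)$. Using the budgets before the draw, put $z_j=b_j+\epsilon-a\pi_{ji}(t)$. The load of AP $j$ is $1-z_j$, plus $3\sigma/2$ if $j$ is drawn. If some $z_j$ is negative, the slot is unstable. Otherwise, since $\sum_jz_j=M(\sigma+\epsilon)\le\frac{21}{20}M\sigma$, the mean of $z_j$ over $H$ is at most $6\sigma/5$. By Markov's inequality, the drawn AP has $z_j<3\sigma/2$ with probability at least $1/5$.

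Sum over the slots, and fix a traffic sequence that attains the average. \qed

\section{Proofs of Lemmas \ref{lem:static} and \ref{lem:cut}}\label{app:simple}

\textbf{Proof of Lemma \ref{lem:static}.}
Sending each location to its fastest AP minimizes the total load. Every load is then at most $\rho_0m$.

For the bound $\rho_0\sqrt n$, put $C_{ji}=0$ when there is no link. Rescale the unit of demand at each location so that $\sum_jC_{ji}=1$. Let $\mathcal D$ be the set of demands that some association serves with all loads at most $1$. It consists of the vectors
\begin{equation}\label{eq:D}
\lambda_i=\sum_jC_{ji}\ell_{ji},\qquad\text{where }\ell\ge0\text{ and }\sum_i\ell_{ji}\le1\text{ for all }j.
\end{equation}
So $\mathcal D$ is a convex compact subset of $[0,1]^n$.

The tuples $(w_j\lambda^j)_j$, with $w$ a probability vector on the APs and each $\lambda^j\in\mathcal D$, also form a convex compact set. By the minimax theorem, one such tuple satisfies
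\[
\min_\pi\max_j\max_{\lambda\in\mathcal D}\rho_j(\pi,\lambda)=\min_\pi\sum_jw_j\rho_j(\pi,\lambda^j)=\sum_iy_i,
\qquad y_i=\min_{j\in\Nc^i}\frac{w_j\lambda^j_i}{C_{ji}}.
\]
We have $y_iC_{ji}\le w_j\lambda_i^j\le w_j$ for all $i,j$. By \eqref{eq:D}, every $\lambda\in\mathcal D$ then has $\langle y,\lambda\rangle\le\sum_jw_j=1$. Hence
\[
\sum_iy_i^2=\sum_j\sum_iy_i\cdot y_iC_{ji}\le\sum_jw_j\langle y,\lambda^j\rangle\le1,
\]
and so $\sum_iy_i\le\sqrt n$. Every admissible demand lies in $\rho_0\mathcal D$. \qed

\textbf{Proof of Lemma \ref{lem:cut}.}
We use Gr\"unbaum's theorem \cite{grun}: a closed halfspace that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.

For each window, keep a convex body with one coordinate per link. Initially it is the product over $i$ of
\[
\Big\{y\in\mathbb R^{\Nc^i}:\|y\|_1\le3,\ \sum_jy_j\ge1\Big\}.
\]
With $D=|\Nc^i|$, this factor has volume at most $6^D/D!$.

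Let $\bar y$ be the centroid of the current body. Each location plays the positive part of its block of $\bar y$, normalized to sum to one. Thus $\pi_{ji}\le\max\{\bar y_{ji},0\}$. If the slot is unstable, choose an overloaded AP $j$ and intersect the body with the halfspace
\[
\sum_{i\in\Nc_j:\,\bar y_{ji}>0}\frac{\lambda_i(t)\,y_{ji}}{C_{ji}}\le1.
\]
The centroid violates this inequality, so the volume is multiplied by at most $1-1/e$.

Let $u$ be the benchmark association of the window, and put $\epsilon=1-\rho_0$. Consider the points $(1+\epsilon)u-\epsilon z$, where $z\ge0$ and $\sum_jz_{ji}\le1$ for all $i$. They lie in the initial body. They survive every cut, because $(1+\epsilon)\rho_0\le1$. They form a product of simplices, of volume $\epsilon^D/D!$ for a location with $D$ links. So the window has at most $\sum_i|\Nc^i|\ln(6/\epsilon)/\ln\frac e{e-1}$ cuts, and $1/\ln\frac e{e-1}<2.2$. \qed

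\section{Proof of Lemma \ref{lem:one}}\label{app:one}

\textbf{The level.}
Let $\bar L_l$ be the final counters, so that $Q=\sum_lu_l\bar L_l$. Every value $\Lambda'$ taken by the record satisfies $\Lambda'u_l\le C_l$ for all $l$. For such a value, define
\[
G(\Lambda')=\{l:S_l\ge\Lambda'/4,\ \bar L_l\le2Q\}.
\]
The links with $S_l<\Lambda'/4$ have total rate below $\Lambda'/4$, and hence $u$-mass below $1/4$. The links with $\bar L_l>2Q$ have $u$-mass at most $1/2$. So $G(\Lambda')$ has $u$-mass at least $1/4$. Its links have $b_l\ge4u_l$ as long as $\Lambda\le\Lambda'$. Therefore
\begin{equation}\label{eq:good}
\sum_{l\in G(\Lambda')}b_l\ge1\qquad\text{whenever }\Lambda\le\Lambda'.
\end{equation}
At level $2Q+8D$, every link of $G(\Lambda)$ is open and has $z_l\le0$, so its weight is $b_l$. By \eqref{eq:good}, the minimum in \eqref{eq:split} exists and
\begin{equation}\label{eq:level}
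\mu\le2Q+8D.
\end{equation}
An update can only lower the weights at a given level. So $\mu$ never decreases.

Write $x_r$ for the weight of link $r$ at the chosen level, just before an alarm $(r,a)$. Then $\pi_r\le x_r$. Alarms with $x_r=0$ have no loss. We divide the other alarms into three types:
\begin{itemize}
\item \emph{regular}, if $a\le2\Lambda$;
\item \emph{mild}, if $a>2\Lambda$ and $a\le8S_r$;
\item \emph{severe}, if $a>2\Lambda$ and $a>8S_r$.
\end{itemize}

\textbf{Regular alarms.}
Consider the nonnegative potential
\[
\Psi=\sum_{l\text{ not open}}64+\sum_{l\text{ open}}\int_{z_l(\mu)}^\infty f_l(z)\,dz.
\]
Start from $\mu=0$, where $\Psi=64D$. Before each decision, raise $\mu$ continuously to its new value.

When link $l$ opens, we have $z_l\ge d_l$, so its integral is at most $64$. Thus openings do not increase $\Psi$. Between openings, $d\Psi/d\mu=\sum_lx_l(\mu)$, which is below $1$ until the new level is reached. Neither part of the update \eqref{eq:update} increases $\Psi$. By \eqref{eq:level}, the total decrease of $\Psi$ is therefore at most $72D+2Q$.

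For a regular alarm, put $g=a/C_r$. Since $x_r>0$, we have $\Lambda\le4S_r$, and so $g\le8d_r$. Also $g\le2\Lambda/C_r=8/b_r\le8/x_r$. Multiplying the two bounds gives $g\le\zeta$, where $\zeta=\sqrt{64d_r/x_r}$. The definition of $f_r$ gives $z_r\le\zeta$.

So on $[z_r,z_r+g]$ we have $f_r\ge f_r(2\zeta)=x_r/4$. Adding $g$ to $L_r$, before the record is updated, lowers $\Psi$ by at least $gx_r/4$. This is at least a quarter of the loss. The regular alarms thus have total loss at most $8Q+288D$.

\textbf{Mild alarms.}
Put $S_{D+1}=0$, and let $\gamma(y)=C_l$ for $y\in(S_{l+1},S_l]$. Then $\int_0^{S_1}dy/\gamma(y)=D$, and $\gamma\le C_r$ on $(0,S_r]$. The loss of a mild alarm is at most
\[
\frac a{C_r}\le16\int_{a/16}^{a/8}\frac{dy}{\gamma(y)}.
\]
The demands of successive mild alarms more than double, so these intervals are disjoint. Their total loss is at most $16D$.

\textbf{Severe alarms.}
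The demands of successive severe alarms also more than double. Each is at most $S_1$, as we see by summing $au_l\le C_l$ over $l$. So their total loss is at most $2S_1/C_D$.

It remains to count them. Suppose that there are $h\ge1$ severe alarms, on links $r_1,\dots,r_h$ in this order. After a severe alarm on link $r$, all links $l\ge r$ have $b_l=0$ forever. Hence $r_1>\dots>r_h$.

Let $a$ be the demand of the last severe alarm. It is a value taken by the record. Every $l\in G(a)$ satisfies
\[
S_l\ge a/4>2S_{r_h}\ge2S_{r_1}.
\]
This has two consequences. First, $l<r_h$, so $r_1-l\ge h$. Second, $S_l\le2(S_l-S_{r_1})\le2(r_1-l)C_l$, so $d_l\le2(r_1-l)$.

Now take the state just before the \emph{first} severe alarm, and the trial level $\mu'=7r_1-1$. Every $l\in G(a)$ is open at this level, and
\[
z_l(\mu')\le2Q+2(r_1-l)-7(r_1-l)+1\le2Q-4h.
\]
If $h\ge Q/2$, all these links have weight $b_l$ at level $\mu'$. By \eqref{eq:good}, the chosen level is then at most $\mu'$. So link $r_1$ was not open, which contradicts $x_{r_1}>0$. Hence $h<Q/2$. \qed

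\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Fix a window with $N$ unstable slots and benchmark $\pi^*$. Define an association $u$ of the reduced network by moving the shares of $\pi^*$ on deleted links to the virtual link.

Under $u$, every real AP has load at most $\rho_0$ in the reduced network. A deleted link has $R_i>WC_{ji}$, so the virtual AP has load at most
\[
\frac1W\sum_j\rho_j(\pi^*,\lambda(t))\le\frac{\rho_0m}W=\frac1{64}.
\]
Moreover, $\lambda_i(t)\pi^*_{ji}\le\rho_0C_{ji}$ on every link, and hence $\lambda_i(t)\le\rho_0R_i$. So $u$ meets the hypothesis of Lemma \ref{lem:one} at every location. Let $Q_i$ be its total loss at location $i$.

In an unstable slot, some AP of the reduced network has load above $1/2$. The losses of an association on the alarms of that slot sum to its load at the selected AP, divided by $\rho_0$. Since $\rho_0\le1/64$, and since sparse locations have only real links,
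\[
\sum_iQ_i\le\frac N{64\rho_0},\qquad \sum_{i\text{ sparse}}Q_i\le N.
\]

By Lemma \ref{lem:one}, at most $N/2$ unstable slots contain a severe alarm at a sparse location. In each of the other unstable slots, the losses of PerGaW sum to more than $1/(2\rho_0)$.

A dense location has $D\le W+1$, $S_1\le2R_i$ and $C_D\ge R_i/W$. Since $W>64$, its loss on \emph{all} alarms is at most
\[
8Q_i+304(W+1)+4W\le8Q_i+313W.
\]
Summing over the locations gives
\[
\frac N{4\rho_0}\le\frac N{8\rho_0}+313\sum_i\min\{|\Nc^i|,W\}.
\]
Rearranging and summing over the windows proves the first claim.

For the second claim, note that $\rho_0\le\ln\frac1{1-\rho_0}$. If $\rho_0\le1/m$, use Lemma \ref{lem:static}. If $1/m<\rho_0\le1/64$, use PerGaW. If $\rho_0>1/64$, use Lemma \ref{lem:cut}. In that case $|\Nc^i|\le64\min\{|\Nc^i|,\rho_0m\}$ and $\ln\frac6{1-\rho_0}=O(\ln\frac1{1-\rho_0})$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

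The upper bounds follow from Lemma \ref{lem:static} and Theorem \ref{thm:upper}.

In both parts we have $M\le m$ and $M\le n/2$. If $1-\rho_0\le10^{-6}$, then $\ln\frac{\rho_0}{320(1-\rho_0)}\ge\frac12\ln\frac1{1-\rho_0}$, and Theorem \ref{thm:high} gives $U^*=\Omega(F)$.

Otherwise $\ln\frac1{1-\rho_0}=O(\rho_0)$, and we apply Theorem \ref{thm:low}. Each time we round $n$ down to a multiple of the layer size, which loses at most a factor $2$.

\textbf{Part 1.}
Let $\kappa$ be the least power of two above $4/\rho_0$. Then $\kappa\le8/\rho_0\le\frac12\min\{m,\sqrt n\}$. Let $M'\ge2$ be the largest power of two with $M'\le\min\{M,m/\kappa\}$, and put $q=\max\{\kappa,M'\}$. Then
\[
M'q\le m,\qquad q^2\le n,\qquad M'\ge\min\{M,\rho_0m\}/16.
\]
Apply Theorem \ref{thm:low} with $s=1$ and $M'$ links per location.

\textbf{Part 2.}
Let $\kappa=q$ be the least power of two above $4s/\rho_0$. Then $q\le8s/\rho_0$ and $q^s\ge m$. If $m<2q$, then $\rho_0m<16s$, and Part 1 with two links per location gives $U^*=\Omega(F/s)$.

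Otherwise put $M'=\min\{M,\lfloor m/q\rfloor\}\ge2$, and let $s'\le s$ be the least integer with $q^{s'}\ge M'$. Then
\[
q^{s'+1}<M'q^2\le m^2\le n,\qquad M'\ge\min\{M,\rho_0m\}/(16s).
\]
Theorem \ref{thm:low} with $s'$ and $M'$ gives $U^*=\Omega(F/s^2)$. \qed

\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

We use two properties of the cost: $v(\rho)\ge\rho$ for all $\rho\ge0$, and $v(\rho)\le\beta\rho$ for $\rho\le\rho_0$.

\textbf{Sets with small overlaps.}
Form $\kappa=\lfloor n/b\rfloor$ disjoint blocks of $b=\lceil8/\rho_0\rceil$ locations. Then $\kappa\ge\rho_0n/18\ge8\beta/\rho_0$. Consider the sets that contain one location from each block. The overlap of a uniform such set with a fixed one is binomial, with mean at most $\rho_0\kappa/8$. By the Chernoff bound, it exceeds $\rho_0\kappa/2$ with probability at most $(e/4)^{\rho_0\kappa/2}\le e^{-\rho_0\kappa/6}$.

The greedy Gilbert--Varshamov argument now gives sets $B_1,\dots,B_P$, with $P\ge e^{\rho_0^2n/108}$, whose pairwise overlaps are at most $\rho_0\kappa/2$. Let $u_p$ send the locations of $B_p$ to the macro AP and all other locations to their private APs.

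\textbf{Traffic.}
In phase $p=1,\dots,P-1$, only $B_p$ has demand. There are two kinds of slots.
\begin{itemize}
\item If the algorithm's macro shares average at most $1/2$ over $B_p$, the slot is \emph{quiet}. Each location of $B_p$ has demand $\rho_0/\kappa$.
\item Otherwise each location of $B_p$ has demand $2/\kappa$. The macro AP is overloaded, and the phase ends.
\end{itemize}
After the last phase there is no traffic.

In every slot of an earlier phase, $u_p$ has macro load at most $\rho_0$ and private loads at most $8\beta/\kappa\le\rho_0$. It also respects $\rho_0$ in the quiet slots of phase $p$. So the traffic is admissible wherever we stop it.

\textbf{Length of a phase.}
In a quiet slot of phase $p$, the algorithm pays at least $4\beta\cdot\rho_0/2$, while $u_p$ pays at most $\beta\rho_0$. In a slot of an earlier phase, $u_p$ has total load at most $8\beta$ and pays at most $8\beta^2$.

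Let $t_p$ be the slot at which phase $p$ ends, with $t_0=0$. If we stop the traffic after $\tau$ quiet slots of phase $p$, the regret guarantee gives
\[
\beta\rho_0\tau-8\beta^2t_{p-1}\le R.
\]
Hence, as long as the horizon allows, phase $p$ ends and $t_p+R\le\frac{9\beta}{\rho_0}(t_{p-1}+R)$. So every phase $p\le P-1$ with $R(9\beta/\rho_0)^p\le T$ is completed. Each completed phase contains an unstable slot. \qed

\end{document}
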